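# The Price of an Unknown Rotation: Minimax Regret for Orthogonal Projection Pursuit Models with Analytic, Non-Quadratic Components

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal projection pursuit model is a function on $\mathbb R^d$ that is additive in an unknown orthonormal basis. Estimating this basis takes about $d^2$ noisy evaluations. We determine, up to logarithmic factors, how much the unknown basis costs an optimizer. We assume unconstrained queries, Gaussian noise of variance $\sigma^2$, and analytic components that peak in a fixed interval and are not dominated by their quadratic part.

For simple regret the basis costs nothing. For $\eta\lesssim1/\sqrt{\log d}$, regret $\eta d$ takes $\tilde\Theta(d+\sigma^2/\eta^2)$ evaluations whether or not the basis is known. For cumulative regret it has a polynomial cost. For horizons $T$ up to $d^2$ divided by a logarithm, the minimax regret is $\tilde\Theta(\min\{dT,\,d^2+d\sigma^{2/3}T^{2/3}\})$, against $\tilde\Theta(\min\{dT,\,d^2+d\sigma\sqrt T\})$ for a known basis.

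Our algorithm never estimates the basis and needs no eigengap. It uses noisy third derivatives to run an error-corrected Boolean circuit in all hidden coordinates at once.

## 1 Introduction

Additive models make black-box optimization tractable in high dimension (Kandasamy, Schneider, and Póczos 2015), but they depend on the choice of coordinates. Mutný, Kirschner, and Krause (2020) therefore consider functions that are additive after an unknown rotation. They estimate a Hessian by repeating a design of $d^2+d+1$ points, diagonalize it, and run an additive bandit algorithm. Under an eigengap condition, they obtain simple regret of order $d^{3/2}/\sqrt T$ times kernel-dependent factors, for large $T$.

The quadratic size of their design is essentially unavoidable, because the rotation cannot be estimated from far fewer than $d^2$ evaluations (Lemma 5). This leaves open how much harder the rotation makes *optimization*, particularly at budgets too small to estimate it. We show that the answer depends on the notion of regret.

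**Summary of Contributions**

The results below concern unconstrained queries and components that are analytic and non-quadratic in the sense of Assumption 2. The minimax statements also assume Gaussian noise and components that peak in $[-1,1]$.

- We optimize every component to accuracy $\eta$ with $\tilde O(d+\sigma^2/\eta^2)$ evaluations. The components may have very different amplitudes (Theorem 1).
- For $\eta\lesssim1/\sqrt{\log d}$, this is minimax optimal even among algorithms that know the rotation (Theorem 2). For $\sigma=1$, the simple regret is thus $\tilde\Theta(d/\sqrt T)$ once $T$ exceeds $d$ by a polylogarithmic factor. The same evaluation count is optimal on the entire RKHS ball of an analytic periodic kernel (Section 6).
- We find the minimax cumulative regret for $T\le cd^2/\log(d+d/\sigma)$ (Theorem 3). The rotation turns the term $d\sigma\sqrt T$ into $d\sigma^{2/3}T^{2/3}$, and exploring and then committing is optimal.

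**Related Work** Li et al. (2016) fit projected additive models without a guarantee on the projection. Herman et al. (2025) optimize rotated block-separable functions by diagonalizing Hessians, which takes order $d$ gradients. Fiedler and Roith (2026) study consensus-based optimization under linear separability. Belkin, Rademacher, and Voss (2018) recover a hidden basis one vector at a time, and Liu (2025) learns sums of ridge functions with separated directions from polynomially many queries. Several of these works allow rougher components than we do, but methods that recover the basis are subject to Lemma 5.

For convex components, gradient methods need no knowledge of the basis (Altschuler and Parrilo 2024). Our components can have many local maxima. A $T^{2/3}$ regime in high dimension is also known for sparse linear bandits (Hao, Lattimore, and Wang 2020).

We borrow three ideas. Orthogonally decomposable cubic tensors define associative algebras (Boralevi et al. 2017). The map $3s^2-2s^3$ repairs approximate idempotents (McWeeny 1960). Restoring signals after each gate makes noisy computation reliable (von Neumann 1956), a principle that Drucker et al. (2024) use to evaluate circuits on approximately encrypted vectors.

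**Problem Statement** An algorithm adaptively queries points $x_t\in\mathbb R^d$ and observes $y_t=f(x_t)+\epsilon_t$. The noise is independent and $\sigma^2$-subgaussian. The simple regret of $x$ is $r(x)=\sup f-f(x)$, and the cumulative regret is $\sum_{t\le T}r(x_t)$.

**Assumption 1** (Orthogonal PPR). *There is an unknown orthogonal matrix $R$ with rows $r_i$ such that $f(x)=\sum_{i=1}^df_i(\langle r_i,x\rangle)$.*

For a vector $v$ handled by the algorithm, $v_i=\langle r_i,v\rangle$ denotes its *hidden* coordinate. We write $\|v\|=\max_i|v_i|$, and $|v|$ for the Euclidean norm.

**Assumption 2** (Analytic, non-quadratic components). *There are known $m\ge2$, $q\ge0$ and $0\le\alpha\le B$ such that each $f_i$ is holomorphic on the strip $|\operatorname{Im}z|\le1/m$ and satisfies there*
$$|f_i'(z)|\le m\,a_i(1+|z|)^q,\qquad\text{where }a_i:=\max\Big\{\alpha,\max_{z\in[-1,1]}|f_i'''(z)|\Big\}\le B .$$

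The amplitudes $a_i$ are unknown, and components may vanish. The assumption excludes a component whose linear and quadratic parts are much larger than both the rest and $\alpha$.

For minimax statements we take $N(0,\sigma^2)$ noise and fix constants $m\ge2$, $q\ge3$, $B\ge28$. The class $\mathcal F$ consists of the functions that satisfy both assumptions with $\alpha=0$, have $|f_i(0)|\le B$, and whose components attain their maxima in $[-1,1]$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(dT)$ or $\log(d/\eta)$.

## 2 A Two-Stage Algorithm

Several operations act coordinatewise in the hidden basis and can be performed without knowing it. Linear combinations are one example. A standard Gaussian vector has standard Gaussian hidden coordinates. Furthermore,
$$\nabla f(x)_i=f_i'(x_i),\qquad \big(\nabla^3f(p)[u,v,\cdot]\big)_i=f_i'''(p_i)\,u_iv_i .$$
The second identity is a multiplication, up to an unknown factor in each coordinate. A vector can therefore hold $d$ numbers that we cannot read but can compute with in parallel.

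The first stage sorts the coordinates into groups on which the unknown factor is known to within a factor of two in absolute value. The second stage solves all one-dimensional problems of a group with one circuit.

> **Algorithm 1** Optimization without decorrelation
>
> 1. Draw a random frame and Gaussian probe points.
> 2. For $j=1,\dots,J$, build a product and a projection for the group $S_j$ (Lemma 3).
> 3. For $j=1,\dots,J$, compute a vector $x^j$ that optimizes the components in $S_j$ (Lemma 4).
> 4. Return $\sum_j\mathrm{Back}_j(x^j)$, with the sweep $\mathrm{Back}_j$ of Section 3.

**Conventions** Fix an accuracy $\nu\in[\alpha,B]$ with $\nu>0$, and $\delta\in(0,1)$. Assumption 2 remains true with $\alpha=\nu$, so we take $a_i\ge\nu$. Put
$$\ell=\big\lceil C_0\big(m+\log\tfrac{2dB}{\nu\delta}\big)\big\rceil,\qquad K=\ell^{q+10}.$$
In the analysis of the algorithm, $C$ and $c$ denote positive constants that depend only on $q$. We choose $C_0$ last, so large that for all constants that occur,
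$$\ell^Cd^2(B/\nu)e^{-c\ell}\le\delta.\tag{1}$$
Cauchy's estimates give
$$|f_i^{(k)}(z)|\le Ka_i\qquad(k=1,2,3,\quad -2\ell\le z\le2\ell).\tag{2}$$

Lemmas 1–4 hold outside exceptional events identified in their proofs. One of these is that a Gaussian vector $\xi$ drawn by the algorithm has $\|\xi\|>\ell$. Counted coordinate by coordinate, there are at most $d^2\ell^C$ such events. Each has probability at most $2e^{-c\ell}$ of being the first to occur. By (1), their total probability is at most $\delta$.

## 3 Experimental Design for Hidden Products

We place high-order stencils along a random orthogonal frame of vectors of length $\sqrt d$. These vectors are long enough to overcome the noise, yet move each hidden coordinate very little. A *call* is a batch of at most $\ell^{18}(d+\sigma^2/\nu^2)$ evaluations.

**Lemma 1** (Gradients and products).

*(a) For $\|x\|\le\ell+1$, one call gives a vector $G(x)$ with $|G(x)_i-f_i'(x_i)|\le\nu$ for all $i$.*

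*(b) For $\|p\|,\|u\|,\|v\|\le\ell$, $2\ell$ calls give a vector $D_p(u,v)$ with $|D_p(u,v)_i-f_i'''(p_i)u_iv_i|\le K\nu$ for all $i$.*

*All evaluation points have $\|\cdot\|\le2\ell$.*

**Error Correction** We next turn approximate products into reliable bits.

**Definition 1.** *Let $\gamma\in[-1,1]^d$. A $(\gamma,\rho)$-product is a procedure $\odot$ with $|(u\odot v)_i-\gamma_iu_iv_i|\le\rho$ for all $i$ whenever $\|u\|,\|v\|\le\ell$.*

> **Algorithm 2** $\mathrm{Round}(v)$
>
> Repeat the following block $\ell$ times, then return $v$.
> 1. Set $v\leftarrow v+1000\rho\,\xi$ with a fresh $\xi\sim N(0,I)$.
> 2. Repeat $10\ell$ times: $w\leftarrow v\odot v$, then $v\leftarrow3w-2\,w\odot v$.

**Lemma 2** (Rounding). *Let $e^{-\ell}\le\rho\le\ell^{-3}$. Suppose that each $i$ satisfies one of the following:*

- *$|\gamma_i|\ge1/4$ and $s_i:=\gamma_iv_i\in[-0.1,1.1]$;*
- *$|\gamma_i|<1/4$ and $|v_i|\le0.4$.*

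*Then there are bits $\beta_i\in\{0,1\}$ with $|\mathrm{Round}(v)_i-\beta_i/\gamma_i|\le52\rho$, where $0/0=0$. In the first case, $\beta_i=1$ if $s_i\ge\frac12+\ell^2\rho$, and $\beta_i=0$ if $s_i\le\frac12-\ell^2\rho$. In the second case, $\beta_i=0$.*

**Separating Amplitudes** To compute on a weak component we must amplify $D_p$, which makes the strong components diverge. These must first be removed, with absolute error of order $\nu$. This step is what yields the optimal dependence on the noise.

Draw $\ell^6$ standard Gaussian *probes*. Consider the *levels* $KB,\ 0.9KB,\ 0.9^2KB,\dots$ that are at least $b_{\min}=\ell^{C_1}\nu$. There are at most $\ell$ of them. List all pairs of a level and a probe as $(b_j,p^j)$, $j=1,\dots,J\le\ell^7$, with $b_j$ nonincreasing. Define
$$\gamma_i^j=f_i'''(p_i^j)/b_j,\qquad\rho_j=K\nu/b_j,\qquad H=2K\ell^2,\qquad\bar\rho_j=15JH\rho_j .$$
Then $2^{-\ell}\le\rho_1\le\dots\le\rho_J\le K\ell^{-C_1}$. The exponents in the quantities $\ell^C\rho_j$ below do not depend on $C_1$. We fix $C_1$ so that all these quantities are at most $\ell^{-3}$.

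**Lemma 3** (Grouping). *Using $\ell^C$ calls, the algorithm implicitly defines disjoint sets $S_1,\dots,S_J\subseteq[d]$ with the following properties. Write $U_j=[d]\setminus\bigcup_{k<j}S_k$.*

*(i) On $U_j$ we have $|\gamma_i^j|\le1$ and $a_i\le2b_j$. On $S_j$ we have $|\gamma_i^j|\ge1/2$. Coordinates in no group have $a_i\le2b_{\min}$.*

*(ii) The algorithm has a $(\gamma^j1_{U_j},\bar\rho_j)$-product, and a vector $e^j$ with $\|e^j-1_{S_j}/\gamma^j\|\le52\bar\rho_j$.*

*(iii) It has a procedure $\Pi_j$ with $\|\Pi_jv-1_{S_j}v\|\le14\rho_j$ whenever $\|v\|\le4$.*

*Each use of these procedures takes $\ell^C$ calls.*

We apply the projections in two orders.

The *forward sweep* $\mathrm{Fwd}_j$ performs $y\leftarrow y-Hb_k\Pi_k(y/(Hb_k))$ for $k=1,\dots,j-1$. If $|y_i|\le Ha_i$ for all $i$, then
$$\|\mathrm{Fwd}_j(y)-1_{U_j}y\|\le14JHK\nu.\tag{3}$$

The *backward sweep* $\mathrm{Back}_j$ performs $v\leftarrow v-\Pi_kv$ for $k=j-1,\dots,1$. If $\|v\|\le3$, then
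$$|\mathrm{Back}_j(v)_i-v_i|\le14J\rho_j\ \ (i\in U_j),\qquad|\mathrm{Back}_j(v)_i|\le14J\rho_k\ \ (i\in S_k,\ k<j).\tag{4}$$
Thus each stronger group is cleared to its own finer precision.

## 4 Optimizing the Components

Within a group, rounding provides both analog-to-digital conversion and a NAND gate. We digitize samples of $f_i'$, run a circuit that maximizes a univariate polynomial, and convert its output back to a position.

**Lemma 4** (Parallel maximization). *For each $j$, $\ell^C$ calls give a vector $x^j$ with $\|x^j-1_{S_j}z\|\le\ell^C\rho_j$, where for $i\in S_j$,*
$$|z_i|\le2,\qquad f_i(z_i)\ge\max_{[-1,1]}f_i-\ell^C\nu .$$

## 5 Regret Analysis

Combining the groups gives the guarantee for Algorithm 1. All proofs are in the appendices.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\nu\in[\alpha,B]$ be positive, let $\delta\in(0,1)$, and define $\ell$ as in Section 2. Algorithm 1 makes at most $\ell^C(d+\sigma^2/\nu^2)$ evaluations, where $C$ depends only on $q$. With probability at least $1-\delta$, its output satisfies $\|x\|\le3$ and*
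$$f_i(x_i)\ge\max_{[-1,1]}f_i-\ell^C\nu\qquad\text{for every }i.$$

**Theorem 2** (Simple Regret). *Let $\sigma\ge0$ and $0<\eta\le c/\sqrt{\log 2d}$. Let $T^*$ be the smallest budget with which some algorithm has expected simple regret at most $\eta d$ on all of $\mathcal F$. Then*
$$c\,(d+\sigma^2/\eta^2)\le T^*\le C\,(d+\sigma^2/\eta^2)\log^C(d/\eta),$$
*with constants depending only on $m,q,B$. The lower bound holds even if $R$ is known.*

**Cumulative Regret** Suppose that each component has two peaks, at $\pm1$, of almost equal height. A learner who knows $R$ can compare the peaks cheaply by playing many different vertices of the hidden cube $\{\pm1\}^d$. Without $R$, it cannot find enough independent vertices.

**Lemma 5.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, let the noise be $N(0,\sigma^2)$ with $\sigma>0$, and let*
$$T\le cd^2/\log(d+d/\sigma).\tag{5}$$
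*Let $R$ be Haar distributed and independent of the components. Suppose the queries satisfy $\mathbb Ef(x_t)^2\le d^9$. Then each of the following holds with probability at least $0.95$.*

*(a) There is a subspace $W$ of dimension less than $d/20$ such that, in Euclidean distance,*
$$\operatorname{dist}(x_t,W)\le256\operatorname{dist}(Rx_t,\{\pm1\}^d)\qquad\text{for all }t\le T.$$

*(b) If the algorithm outputs $d$ vectors, fewer than $d/20$ rows of $R$ lie, up to sign, within distance $1/256$ of one of them.*

By part (a), information about most peak heights can only come from queries in the valleys. This changes the rate.

**Theorem 3** (Cumulative Regret). *Let $d\ge d_0$ and $\sigma>0$, and let $T$ satisfy (5). The minimax expected cumulative regret on $\mathcal F$ is*
$$\tilde\Theta\big(\min\{dT,\ d^2+d\,\sigma^{2/3}T^{2/3}\}\big).$$
*If $R$ is given to the algorithm, it is $\tilde\Theta\big(\min\{dT,\ d^2+d\sigma\sqrt T\}\big)$.*

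For $\sigma=1$ and the largest horizon in (5), the two rates are $\tilde\Theta(d^{7/3})$ and $\tilde\Theta(d^2)$.

## 6 Examples and Extensions

**Periodic Kernels** Let $k(z,z')=\sum_{n\ge0}\lambda_n\cos\pi n(z-z')$, with $\lambda_1>0$ and exponentially decaying $\lambda_n\ge0$. This includes the periodic squared exponential kernel and finite harmonic Fourier features. Suppose the additive function has RKHS norm at most $B_0$. Constants in this example may depend on $k$.

The Fourier coefficients of a component satisfy both $|\hat f_i(n)|\le CB_0e^{-c|n|}$ and $|\hat f_i(n)|\le a_i/|\pi n|^3$. Take $\alpha=\nu$ and $m=C\log(2+B_0/\nu)$, and split the series of $f_i'$ at $|n|=m$. This gives $|f_i'|\le8a_i+\nu\le ma_i$ on the strip. Hence *every* function in the ball satisfies Assumption 2, with $B=CB_0$.

For $\eta\le cB_0/\sqrt d$, expected simple regret $\eta d$ on this ball therefore takes $d+\sigma^2/\eta^2$ evaluations, up to powers of $\log(dB_0/\eta)$. The lower bound is in Appendix B.

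**Polynomials and Benchmarks** Assumption 2 holds for polynomials of bounded degree whose linear and quadratic coefficients are at most a constant times the largest higher coefficient. After rescaling, it holds for the rotated Styblinski–Tang and Rastrigin functions.

It fails for pure quadratics. Maximizing a concave quadratic to inverse-polynomial accuracy takes $\Omega(d)$ gradients (Braverman et al. 2020), so a method built on polylogarithmically many gradients cannot cover them.

**Non-Orthogonal Directions** With exact evaluations, orthogonality can be replaced by a well-conditioned negative definite Hessian at one point.

**Proposition 1.** *Let $\sigma=0$. Let $R$ have unit rows and singular values in $[1/m,m]$, without being orthogonal. Suppose Assumption 2 holds and $B/m\le-f_i''(0)\le mB$ for all $i$. Then the guarantee of Theorem 1 can be achieved with $\ell^Cd$ evaluations.*

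## 7 Conclusion

On the class $\mathcal F$, an unknown rotation changes the sample complexity of optimization only by logarithmic factors. It can increase cumulative regret polynomially, and we determined the rate for horizons satisfying (5).

The powers of $\ell$ are large, and we make no claim of practical efficiency. Our results do not cover finite smoothness, constrained domains, the full RKHS balls of polynomial or non-periodic squared exponential kernels, or the minimax cumulative regret beyond (5).

## Appendix A: Analysis of the Algorithm

### Proof of Lemma 1

*Stencils.* For $k\in\{1,2\}$, interpolate a function $g$ at $\ell$ Chebyshev points $t_s\in[-1,1]$ and differentiate $k$ times at $0$. This gives a rule $\sum_sw_sg(t_s)$ that is exact for degree below $\ell$. The Lebesgue constant is at most $\ell$, so Markov's inequality for polynomials gives $\sum_s|w_s|\le\ell^5$. If $g$ is holomorphic and bounded by $M$ on $|t|\le2$, truncating its Taylor series gives
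$$\Big|\sum_sw_sg(t_s)-g^{(k)}(0)\Big|\le2\ell^5M2^{-\ell}.\tag{6}$$

*(a)* Let $u^1,\dots,u^d$ be the columns of a Haar orthogonal matrix, multiplied by $\sqrt d$. Each event $|u^n_i|>\ell$ has probability at most $2e^{-\ell^2/2}$ and is declared exceptional.

The function $g_n(t)=f(x+tu^n/(2\ell^2))-f(x)$ is holomorphic and bounded by $dKB$ on $|t|\le2$. We estimate $\langle\nabla f(x),u^n\rangle=2\ell^2g_n'(0)$ by the stencil, averaging $N=\lceil16\ell^{16}\sigma^2/(d\nu^2)\rceil\vee1$ evaluations per node. The term $f(x)$ cancels because the weights sum to zero. Call the estimate $Y_n$, and set $G(x)=d^{-1}\sum_nY_nu^n$.

By (6) and (1), the bias of $G(x)_i$ is at most $\nu/2$. Since $\sum_n(u_i^n)^2=d$, its noise is subgaussian with variance proxy at most
$$4\ell^{14}\sigma^2/(Nd)\le\nu^2/(4\ell^2).$$
The noise therefore exceeds $\nu/2$ in absolute value with probability at most $2e^{-\ell^2/2}$. The number of evaluations is $d\ell N$.

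*(b)* For $w=u\pm v$, apply the stencil with $k=2$ to $t\mapsto G(p+tw/(4\ell^2))$, and multiply by $16\ell^4$. By (a), (6) and (1), this estimates $f_i'''(p_i)w_i^2$ within $32\ell^9\nu$. Now use $4u_iv_i=(u_i+v_i)^2-(u_i-v_i)^2$. ∎

### Proof of Lemma 2

Fix a coordinate and drop its index. Let $s=\gamma v$ and $h(s)=3s^2-2s^3$. While $s\in[-0.15,1.15]$, an inner step has the form
$$v\leftarrow v(3s-2s^2)+\text{error},\qquad s\leftarrow h(s)+\text{error},$$
with both errors at most $6\rho$. The map $h$ sends this interval into $[0,1]$, and a random perturbation has size at most $1000\rho\ell\le0.01$. So $s$ never leaves the interval.

In the second case of the lemma, $|v|\le0.6$ implies $|s|\le0.15$, and a step replaces $|v|$ by at most $|v|/2+6\rho$. Every block thus ends with $|v|\le13\rho$.

In the first case, $|v|\le5$ and $|w|\le6$ throughout, so all products are admissible. Put $y=s-\frac12$. Then $h(s)-\frac12=y(\frac32-2y^2)$.

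- If $120\rho\le|y|\le0.35$, a step preserves the sign of $y$ and multiplies $|y|$ by at least $1.2$.
- If $s$ is at distance $\Delta\le0.15$ from $0$ or $1$, a step replaces $\Delta$ by at most $\Delta/2+6\rho$.

Suppose $|y|\ge120\rho$ after some perturbation. Since $\rho\ge e^{-\ell}$, that block ends with $s$ within $13\rho$ of the bit on the same side of $\frac12$. Every later block does too.

A perturbation of $s$ is Gaussian with standard deviation at least $250\rho$. Given the past, it leaves $|y|<120\rho$ with probability at most $0.4$. The exceptional event that all $\ell$ perturbations do so has probability at most $0.4^\ell$. If initially $|y|\ge\ell^2\rho\ge(1000\ell+120)\rho$, the first block already selects the correct bit. Dividing by $|\gamma|\ge1/4$ gives the error bound. ∎

### Proof of Lemma 3 and of (3) and (4)

*Probes.* Cauchy's estimate gives $|f_i''''|\le6\cdot3^qm^4a_i$ on $[-1,1]$. If $a_i>\nu$, the set where $|f_i'''|\ge a_i/2$ therefore has Gaussian measure at least $\ell^{-5}$. All probes miss it with probability at most $e^{-\ell}$. So we may assume
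$$a_i\le\max\{\nu,\ 2\max_p|f_i'''(p_i)|\}.\tag{7}$$

We use induction on $j$, with the additional claim that
$$\{i\in U_j:|\gamma_i^j|\ge0.9\}\subseteq S_j.\tag{8}$$

*Upper bounds in (i).* Every $i\in U_j$ has $|f_i'''(p_i)|\le b_j$ for all probes $p$. At the first level this follows from (2). At later levels it follows from (8) at the preceding level. Together with (7), this gives $|\gamma_i^j|\le1$ and $a_i\le2b_j$. The same argument after the last level gives $a_i\le2b_{\min}$ for ungrouped coordinates.

*Forward sweep.* We claim that after step $k$ the vector is within $14kHK\nu$ of $1_{U_{k+1}}y$. Given this for $k-1$, the input to $\Pi_k$ has norm at most $2+14J\rho_k\le4$, because $a_i\le2b_k$ on $U_k$. The step erases $S_k$ and adds an error of at most $14Hb_k\rho_k=14HK\nu$. This proves (3).

*Backward sweep.* Step $k$ erases $S_k$ and adds an error of at most $14\rho_k$ in every coordinate. All norms stay below $4$. The steps that follow step $k$ have smaller indices, so their errors are also at most $14\rho_k$. This proves (4).

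*Product.* By (2) and Lemma 1, $|D_{p^j}(u,v)_i|\le Ha_i$. By (3),
$$u\odot v:=\mathrm{Fwd}_j\big(D_{p^j}(u,v)\big)/b_j$$
is a $(\gamma,\bar\rho_j)$-product, with $\gamma=\gamma^j1_{U_j}$.

*Group.* Let $v$ be the average of $\xi\odot\xi$ over $\ell^2$ fresh Gaussian vectors. Except with probability $2e^{-c\ell^2}$, the average of $\xi_i^2$ lies in $[0.95,1.05]$. Then $|v_i-\gamma_i|\le0.05|\gamma_i|+\bar\rho_j$, so Lemma 2 applies. Put $e^j=\mathrm{Round}(v)$ and $S_j=\{i:\beta_i=1\}$.

If $|\gamma_i|\ge0.9$, then $\gamma_iv_i\ge0.76$. If $|\gamma_i|<1/2$, then $\gamma_iv_i\le0.27$. This proves (8), the inclusion $S_j\subseteq U_j$, the rest of (i), and (ii).

*Projection.* Store $\tilde e=\mathrm{Back}_j(e^j)$, and let $\chi_i=\gamma_i^j\tilde e_i$. For $i\in S_k$ with $k<j$, (2) gives $|\gamma_i^j|\le2Kb_k/b_j$. By (4),
$$|\chi_i|\le28JK\rho_kb_k/b_j=28JK\rho_j .$$
For $i\in U_j$, (ii) and (4) give $|\chi_i-1_{S_j}(i)|\le52\bar\rho_j+14J\rho_j$. Hence $|\chi_i-1_{S_j}(i)|\le800JH\rho_j$ for every $i$.

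The procedure $Xv=D_{p^j}(\tilde e,v)/b_j$ multiplies by $\chi$, with error at most $\rho_j$. Define $\Pi_jv=3X^2v-2X^3v$. Since $|\chi_i|\le1.1$, coordinate $i$ of the result is within $13\rho_j$ of $h(\chi_i)v_i$. For $\|v\|\le4$,
$$|h(\chi_i)-1_{S_j}(i)|\,|v_i|\le16(800JH\rho_j)^2\le\rho_j .$$
This proves (iii). The squaring prevents the constant from growing with $j$.

Finally, $\Pi_j$ uses three products $D_p$, and $\odot$ uses at most $3J+1$. All costs are therefore $\ell^C$ calls. ∎

### Proof of Lemma 4

Drop the index $j$ from $e,\gamma,b,\rho,\bar\rho,S$, and put $\varepsilon_0=52\bar\rho$. Say that $v$ *encodes* $(s_i)_{i\in S}$ with error $\varepsilon$ if $|v_i-s_i/\gamma_i|\le\varepsilon$ on $S$ and $|v_i|\le\varepsilon$ elsewhere. Encodings can be combined linearly, and $e$ encodes the constant $1$ with error $\varepsilon_0$.

By Lemma 2, Round turns an encoding of numbers in $[0,1]$ with error $\varepsilon\le0.05$ into an encoding of bits with error $\varepsilon_0$. Each bit is the nearest one to $s_i$, unless $|s_i-\frac12|\le\varepsilon+\ell^2\bar\rho$.

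*Gates.* If $u$ and $v$ encode bits with error $\varepsilon_0$, then $\mathrm{Round}(e-(u+v)/3)$ encodes their NAND with error $\varepsilon_0$. So a Boolean circuit of size $\ell^C$ can be evaluated on all of $S$ with $\ell^C$ calls.

*Digitizing.* Let $v$ encode $s_i\in[0,1]$ with error $\varepsilon\le\ell^C\rho$. Starting from $w^0=0$, compute
$$\beta^k=\mathrm{Round}\big(\tfrac12e+\tfrac12(v-w^{k-1}-2^{-k}e)\big),\qquad w^k=w^{k-1}+2^{-k}\beta^k\qquad(k\le\ell).$$
Each $w^k$ encodes a $k$-bit number $t_i^k$ with error $\varepsilon_0$. A comparison can be wrong only if $|s_i-t_i^{k-1}-2^{-k}|\le\varepsilon'$, where $\varepsilon'=\varepsilon+2\varepsilon_0+2\ell^2\bar\rho$. By induction,
$$t_i^k-\varepsilon'\le s_i\le t_i^k+2^{-k}+\varepsilon'.$$
We thus obtain encoded binary digits of a number within $\ell^C\rho$ of $s_i$.

*Reading.* For $i\in S$ and $t\in[-1,1]$, let
$$\psi_i(t)=\gamma_i^2f_i(t/\gamma_i)/(8Kb).$$
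Then $|\psi_i'|\le1/4$ by (2). By Lemma 1, (2), (3) and Lemma 3(iii), the vector
$$\Pi_j\big(\mathrm{Fwd}_j(G(te))/(8Kb)\big)$$
encodes $\psi_i'(t)$ with error $\ell^C\rho$. We add $e/2$ and digitize, for each of $n+1$ Chebyshev points $t$, where $n=\ell^3$.

*Maximizing.* The function $\psi_i'$ is holomorphic and bounded by $1$ in the Bernstein ellipse with semiminor axis $1/(2m)$. Its Chebyshev interpolant of degree $n$ therefore has error at most $8m(1+\frac1{2m})^{-n}\le2^{-\ell}$ (Trefethen 2013, Theorem 8.2). The Lebesgue constant is at most $\ell$.

Interpolate the digitized values, using the Lagrange basis with coefficients rounded to $\ell^C$ bits, and integrate. The result is a rational polynomial that approximates $\psi_i-\psi_i(0)$ within $\ell^C\rho$ on $[-1,1]$.

Real root isolation maximizes a univariate rational polynomial on $[-1,1]$ within $2^{-\ell}$, in time polynomial in $\ell$, the degree and the bit size (Basu, Pollack, and Roy 2006, Chapter 10). Polynomial-time computations have circuits of polynomial size (Pippenger and Fischer 1979). Hence one circuit of size $\ell^C$, independent of $i$, maps the digitized samples to the digits of a number
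$$\hat t_i=-1+2\sum_{k\le\ell}2^{-k}\hat\beta_{ik}\qquad\text{with}\qquad\psi_i(\hat t_i)\ge\max_{[-1,1]}\psi_i-\ell^C\rho .$$

*Writing back.* Let $x^j$ be the same linear combination of $e$ and the encoded output bits. It encodes $\hat t_i$ with error $3\varepsilon_0$. Set $z_i=\hat t_i/\gamma_i$. Since $\frac12\le|\gamma_i|\le1$, we have $|z_i|\le2$, and the range of $t/\gamma_i$ contains $[-1,1]$. The loss in $f_i$ is at most $32Kb\cdot\ell^C\rho=32K^2\ell^C\nu$. ∎

### Proof of Theorem 1

Let $i\in S_k$. By (4), each summand $\mathrm{Back}_j(x^j)$ with $j>k$ contributes at most $14J\rho_k$ to coordinate $i$. Each summand with $j<k$ contributes at most $\ell^C\rho_j\le\ell^C\rho_k$. Hence $|x_i-z_i|\le\ell^C\rho_k$. By (2), this displacement changes $f_i$ by at most $2Kb_k\ell^C\rho_k=2K^2\ell^C\nu$.

An ungrouped coordinate has $|x_i|\le1$, and it loses at most $2Ka_i\le4Kb_{\min}$. The algorithm makes $\ell^C$ calls in total. ∎

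### Proof of Proposition 1

Let $\Lambda=\operatorname{diag}(-f_i''(0)/B)$ and $M=-\nabla^2f(0)/B=R^\top\Lambda R$. The spectrum of $M$ lies in $[m^{-3},m^3]$.

With exact values, stencils along the standard basis give $\nabla f(x)$ with Euclidean error at most $Be^{-\ell/2}$, by (6) and (1). A further stencil along $v/|v|$ gives $Mv$ with error $\ell^Ce^{-\ell/2}|v|$. The iteration $v\leftarrow v+m^{-3}(\nabla f(x)-Mv)$ contracts by a factor $1-m^{-6}$. So $\ell^7$ steps from $v=0$ compute $M^{-1}\nabla f(x)$ within $\nu$, using $\ell^Cd$ evaluations.

The hidden coordinates of this vector are $f_i'(x_i)/\Lambda_{ii}$. This supplies Lemma 1(a) for the components $f_i/\Lambda_{ii}$, which satisfy Assumption 2 with $(m\alpha,mB)$. The rest of the analysis uses only this oracle and the fact that each $\langle r_i,\xi\rangle$ is standard Gaussian. It never uses independence across $i$. Run the algorithm with accuracy $m\nu$. ∎

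## Appendix B: Minimax Bounds

### Upper bounds

Modify Algorithm 1 to stop and return $0$ if a query or the output would have Euclidean norm above $2\ell\sqrt d$. This never happens outside the exceptional events. On $\mathcal F$, a query then has regret at most $d\ell^C$ outside these events, and every query or output has regret at most $d^{q+2}\ell^C$.

Take $\delta=\nu/(2Bd^{q+1})$, so that $\ell=O(\log(2dB/\nu))$. Each query has expected regret at most $d\ell^C$, and the output has expected regret at most $d\nu\ell^C$. The choice $\nu=\eta/(C\log(d/\eta))^C$ proves the upper bound in Theorem 2. The same argument applies to the periodic ball of Section 6.

For Theorem 3, playing $0$ gives regret $O(dT)$. If $\sigma^2\le T$, run the algorithm with $\nu=\max\{1/T,(\sigma^2/T)^{1/3}\}$ and then repeat its output. The regret is
$$\tilde O\big(d(d+\sigma^2/\nu^2)+dT\nu\big)=\tilde O(d^2+d\sigma^{2/3}T^{2/3}).$$

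If $R$ is known, Chebyshev expansions of degree $O(\log dT)$ make $f$ linear in $\tilde O(d)$ bounded features on the hidden cube $[-1,1]^d$, up to error $1/T$. Use the optimistic algorithm of Abbasi-Yadkori, Pál, and Szepesvári (2011) with an inverse-polynomial regularizer. Its confidence radius, enlarged for the approximation error, is $\tilde O(\sigma\sqrt d)+2/\sqrt T$.

By the elliptical potential lemma, the widths $\omega_t$ satisfy $\sum_t\min\{1,\omega_t^2\}=\tilde O(d)$. The $\tilde O(d)$ rounds with $\omega_t>1$ cost $O(d)$ each. By Cauchy–Schwarz, the other rounds cost $\tilde O(d\sigma\sqrt T+\sqrt d)$ in total.

### Proof of Lemma 5

Let $Y$ consist of the observations and the algorithm's random seed. The capacity of the Gaussian channel gives
$$I(R;Y)\le\tfrac T2\log(1+d^9/\sigma^2)\le5T\log(d+d/\sigma).$$
Let $\mathbb Q$ be the product of the laws of $R$ and $Y$. By data processing, every event $E$ satisfies
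$$\mathbb P(E)\le\frac{I(R;Y)+\log2}{\log(1/\mathbb Q(E))}.$$
Put $k=\lceil d/20\rceil$. With $c=10^{-4}$ in (5), it suffices to show that each failure event has $\mathbb Q$-probability at most $e^{-dk}$.

A ball of radius $\varrho$ covers at most a fraction $\varrho^{n-1}$ of the unit sphere in $\mathbb R^n$. This follows because the surface area of convex sets is monotone under inclusion.

*(a)* Scan the queries in order. Select $x_t$ if its distance $h_t$ from the span of the previously selected queries exceeds $256\operatorname{dist}(Rx_t,\{\pm1\}^d)$. If fewer than $k$ are selected, their span is the required $W$.

Under $\mathbb Q$, fix the queries and a candidate list of the first $k$ selected indices. Reveal $R$ on these queries one at a time. Given the earlier ones, $Rx_t$ is a fixed vector plus $h_t\omega$, where $\omega$ is uniform on the unit sphere of a subspace of dimension at least $d/2+1$. The probability of landing within $h_t/256$ of some vertex is at most
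$$2^d\,256^{-d/2}=8^{-d}.$$
A union bound over lists gives $T^k8^{-dk}\le e^{-dk}$.

*(b)* Fix the output and $k$ row indices, and reveal these rows one at a time. Each is close to one of the $2d$ signed output vectors with conditional probability at most $2d\cdot256^{-d/2}\le8^{-d}$. A union bound gives $d^k8^{-dk}\le e^{-dk}$. ∎

### A hard family

Let $\varphi(z)=\sin(\pi z/2)$ and
$$f_i(z)=-(z^2-1)^2+\theta_i\varphi(z).$$
If all $|\theta_i|\le1$, then $f\in\mathcal F$. Indeed, $24\le a_i\le28$, we have $|f_i'(z)|\le4(1+|z|)^3$ on the strip, and the maximum $|\theta_i|$ is attained at $1$ or $-1$. The regret is a sum $r=u+g$ of two nonnegative terms:
$$u(x)=\sum_i(x_i^2-1)^2,\qquad g(x)=\sum_i\big(|\theta_i|-\theta_i\varphi(x_i)\big).$$

Draw $R$ from the Haar measure and, independently, $\theta\sim N(0,\tau^2I)$, with $\tau\le\tau_0:=(2\log2000d)^{-1/2}$. The event $\mathcal G=\{\max_i|\theta_i|\le1\}$ has probability at least $0.999$. An expectation of regret restricted to $\mathcal G$ is a lower bound on the worst case over $\mathcal F$.

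Write $\varphi_t=\varphi(Rx_t)$, applied entrywise. Given $R$, the observations form an adaptive Gaussian linear model for $\theta$. Given $(R,Y)$, the posterior therefore has covariance
$$\tau^2(I+A)^{-1},\qquad A=\frac{\tau^2}{\sigma^2}\sum_t\varphi_t\varphi_t^\top .$$
Its mean $\mu$ satisfies $\mathbb E|\mu|^2=\tau^2\mathbb E\kappa$, where $\kappa=\operatorname{tr}A(I+A)^{-1}$. For $\sigma=0$, read $\kappa$ as the rank of the vectors $\varphi_t$.

For every point $x$ determined by $(R,Y)$, we claim that
$$\mathbb E\kappa\le d/4\quad\Longrightarrow\quad\mathbb E[g(x)1_{\mathcal G}]\ge d\tau/5.\tag{9}$$
First, $\mathbb E\sum_i|\theta_i|\ge0.79\,d\tau$. Second,
$$\mathbb E\langle\theta,\varphi(Rx)\rangle=\mathbb E\langle\mu,\varphi(Rx)\rangle\le\sqrt{d\,\mathbb E|\mu|^2}\le d\tau/2.$$
Finally, $g\le2\sum_i|\theta_i|$, so by Cauchy–Schwarz the complement of $\mathcal G$ contributes at most $2d\tau\sqrt{0.001}<0.07\,d\tau$. This proves (9).

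### Lower bounds with known rotation

We always have $\kappa\le\min\{T,\ \tau^2Td/\sigma^2\}$. So (9) applies whenever $T\le d/4$ or $T\le\sigma^2/(4\tau^2)$. Taking $\tau=6\eta$ completes the proof of Theorem 2.

For the periodic ball of Section 6, use $f_i(z)=\theta_i\sin\pi z$ and $\mathcal G=\{|\theta|\le32\tau\sqrt d\}$. This event has probability at least $0.999$, and on it $f$ lies in the ball if $\tau\le cB_0/\sqrt d$. The proof of (9) is unchanged.

For cumulative regret, apply (9) to each query. With $\tau=\tau_0$ and the first $\min\{T,\lfloor d/4\rfloor\}$ rounds, we get $c\tau_0d\min\{T,d\}$. With $\tau=\min\{\tau_0,\sigma/(2\sqrt T)\}$ and all rounds, we get $cd\min\{\tau_0T,\sigma\sqrt T\}$. These bounds prove the second statement of Theorem 3. They also hold when $R$ is unknown.

### Lower bound with unknown rotation

By Jensen's inequality, $u(x)\ge d(|x|^2/d-1)^2$. A single query with $|x|^4>16d^2T$ therefore costs at least $9dT$. Playing $0$ from that round on would cost at most $2dT$ on $\mathcal G$. So we may assume that no such query is made. Then $\mathbb Ef(x_t)^2\le d^9$ for large $d$, and Lemma 5 applies.

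We have
$$\operatorname{dist}(Rx,\{\pm1\}^d)^2\le u(x),\qquad|\varphi(z)-z|\le3\operatorname{dist}(z,\{\pm1\}).$$
On the event of Lemma 5(a), it follows that $\operatorname{dist}(\varphi_t,RW)^2\le259^2u(x_t)$ for all $t$.

The matrix $A(I+A)^{-1}$ is dominated both by $I$ and by $A$. Use the first bound on $RW$ and the second on its orthogonal complement. On the same event,
$$\kappa\le\frac d{20}+d\,\frac Z{Z_0},\qquad\text{where }Z=\sum_tu(x_t),\quad Z_0=\frac{d\sigma^2}{259^2\tau^2}.$$
Since $\kappa\le d$ always, and the event fails with probability at most $1/20$,
$$\mathbb E\kappa\le\frac d{10}+d\,\mathbb E\min\{1,Z/Z_0\}.$$

There are two cases.

- If $\mathbb E\min\{1,Z/Z_0\}\le0.15$, then (9) applies to every query, and the regret is at least $Td\tau/5$.
- Otherwise, the regret is at least $\mathbb E[Z1_{\mathcal G}]\ge0.149\,Z_0$.

Choose $\tau=\min\{\tau_0,(\sigma^2/T)^{1/3}\}$. Then $\sigma^2/\tau^2\ge T\tau$, so in both cases the regret is at least
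$$c\,dT\tau=c\,d\min\{\tau_0T,\ \sigma^{2/3}T^{2/3}\}.$$
Together with the bound $c\tau_0d\min\{T,d\}$, this completes the proof of Theorem 3. ∎
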